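# A polynomial saving in multiplications for every hypercomplex multiplication table with between N^{1+ε} and N^{3−ε} terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $N$-dimensional hypercomplex numbers whose multiplication table has $m$ nonzero structure constants can be multiplied directly with $\min(m,N^2)$ multiplications. We show that this count can be reduced polynomially without assuming any structure in the table. For every $\varepsilon>0$ there is $\delta>0$ such that, if $N^{1+\varepsilon}\le m\le N^{3-\varepsilon}$, then $O(N^{-\delta}\min(m,N^2))$ multiplications suffice. Equivalently, this bounds the rank of every $N\times N\times N$ tensor with $m$ nonzero entries. The statement fails at both ends, $m=N$ and $m=N^3$. If every product of two units is a multiple of a unit, $O(N^{1.933})$ multiplications suffice. Multiplications by fixed constants are not counted; for integer tables they can be replaced by additions. The results are asymptotic, and they do not reduce the number of additions.

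## 1. Introduction

Hypercomplex numbers are used in signal and image processing, graphics and communications, and multiplication is their expensive operation. A long series of papers therefore seeks algorithms with few real multiplications. Cariow, Cariowa and Knapiński [1] multiply two hyperbolic octonions with 26 multiplications instead of 64. They split the matrix of the product into a part that Hadamard transforms diagonalize and a sparse correction. A general form of this approach gives about $N^2/2$ multiplications for suitable tables of dimension $N$ [2]. For Cayley–Dickson algebras, Lemley [3] recently obtained $O(N\log N)$.

Each of these algorithms starts from a regularity of a particular table. It is natural to ask which tables admit a substantial saving at all. A table with randomly placed entries has no group law and no repeated blocks, so one might expect the direct method to be nearly optimal for it. To our knowledge, no polynomial improvement on $\min(m,N^2)$ was known for unrestricted tables. In this paper we obtain one throughout the range of exponents in which it is possible.

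Several ingredients come from earlier work. Merging terms into one product and then correcting the error is Pan's trilinear aggregation [4]. Closest to our problem is the work of Pudlák, Rödl and Sgall [5]. In a communication setting, they showed that one sparse correction graph can serve all permutations, with a nearly logarithmic saving. Lemma 7 below is the geometric construction of induced matchings of Alon, Moitra and Sudakov [6], proved again with the constants we need. Their second construction groups pairs by exchanging coordinates, as Lemma 6 does. Lemma 1 is truncated inclusion–exclusion, with a low-rank matrix of Frankl–Wilson type [7]. Related exchange identities drive the recent hyperclique algorithms [8, 9], which evaluate one highly structured polynomial.

Two steps are new here. Random labels make such identities applicable to an arbitrary table. A sequence of exchanges, performed around the two operands and the output in turn, then breaks a very sparse table into smaller and relatively denser ones.

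## 2. Preliminary Remarks

A hypercomplex system with units $e_0,\dots,e_{N-1}$ is given by a table $e_ie_j=\sum_k c_{ijk}e_k$. We assume neither associativity nor any other law. The product of $\sum x_ie_i$ and $\sum b_je_j$ has coordinates

$$y_k=\sum_{i,j}c_{ijk}x_ib_j,\qquad k=0,\dots,N-1. \tag{1}$$

With auxiliary variables $z_k$, these relations become one trilinear form in three groups of variables:

$$T=\sum_k y_kz_k=\sum_{i,j,k}c_{ijk}\,x_ib_jz_k .$$

Its nonzero summands are the *terms* of the table. The constants may lie in any commutative ring with 1. None of our upper bounds depends on the ring.

A *bilinear algorithm with $r$ multiplications* forms $r$ products of a linear form in $x$ and a linear form in $b$, and obtains each $y_k$ as a linear combination of them. The least such $r$ is the *rank* $R(T)$. It is also the least number of products of three linear forms, one in each group, with sum $T$ [10]. If the $c_{ijk}$ are integers, we may work over $\mathbb Z$. All linear combinations can then be computed by additions and subtractions, so $r$ counts every real multiplication performed.

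Rank is subadditive and symmetric in the three groups. It does not increase when variables of one group are identified. A sum of terms with two variables in common has rank at most one.

Let $R(N,m)$ be the largest rank of a form with at most $N$ variables in each group and at most $m$ terms. Direct evaluation of (1) gives $R(N,m)\le\min(m,N^2)$. We shall improve both bounds.

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $C$ such that $R(N,m)\le C\,mN^{-\delta}$ whenever $m\ge N^{1+\varepsilon}$.*

**Theorem 2.** *For every fixed $0<\varepsilon\le1$ we have $R(N,N^{3-\varepsilon})=O(N^{2-\delta})$ with $\delta=10^{-25/\varepsilon}$.*

**Theorem 3.** *Fix $0<\gamma\le1/5$. Every table with at most $N^2$ terms has a bilinear algorithm with $O(N^{2-0.335\gamma})$ multiplications and $O(N^{2+\gamma}\log N)$ linear operations. If all $c_{ijk}\in\{0,\pm1\}$, the linear operations are additions and subtractions. In particular, $R(N,N^2)=O(N^{1.933})$.*

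Theorem 3 covers every table of the kind treated in [1], in which a product of units is a unit up to sign. It also covers the twisted algebras of all finite groups, semigroups and loops. Theorem 2 covers, for example, every graded algebra whose homogeneous components have dimension at most $N^{1-\varepsilon}$.

Below, $\log$ has base 2 and $H$ is the binary entropy function. We use the standard estimates

$$\sum_{l\le\theta d}\binom dl\le2^{H(\theta)d}\quad(0<\theta\le\tfrac12),\qquad \binom dl\ge\frac{2^{H(l/d)d}}{d+1}. \tag{2}$$

We also use Hoeffding's inequality [11]. For a sum of $w$ independent variables with values in $[0,B]$, a deviation from the mean of at least $a>0$ in a given direction has probability at most

$$\exp\!\big(-2a^2/(wB^2)\big). \tag{3}$$

## 3. Synthesis of rationalized algorithms for an arbitrary table

### 3.1. The exchange identity

The coordinate $y_1$ of the hyperbolic octonion product in [1] contains

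$$x_2b_3-x_3b_2=(x_2-x_3)(b_3+b_2)-x_2b_2+x_3b_3 .$$

At the price of one multiplication, two terms have exchanged their second factors. The following identity does this for many terms at once.

**Lemma 1.** *Let $\Omega$ be a finite set and $t$ a real number. Let $X_P,B_P$ be indexed by the subsets $P\subseteq\Omega$ of a fixed size. Then*

$$\sum_PX_PB_P=\sum_{\substack{J\subseteq\Omega\\|J|\le t}}(-1)^{|J|}\Big(\sum_{P\supseteq J}X_P\Big)\Big(\sum_{P'\cap J=\emptyset}B_{P'}\Big)+\sum_{|P\setminus P'|>t}a(P,P')X_PB_{P'}, \tag{4}$$

*where the $a(P,P')$ are integers of absolute value at most $2^{|\Omega|}$.*

*Proof.* Put $a(P,P')=\sum_{J\subseteq P\setminus P',\,|J|>t}(-1)^{|J|}$. The coefficient of $X_PB_{P'}$ on the right is then $\sum_{J\subseteq P\setminus P'}(-1)^{|J|}$. It equals 1 if $P\subseteq P'$ and 0 otherwise. Since $|P|=|P'|$, inclusion means equality. ∎

If $t$ is a little below $|\Omega|/2$, the first sum in (4) has far fewer than $2^{|\Omega|}$ products. In each correction term, $P$ and $P'$ differ in almost all of $\Omega$. Sections 3.2 and 3.3 use this to rearrange a table. Sections 3.4 and 3.5 use identities of the same kind to share the corrections among all outputs.

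### 3.2. Exchanges in a labelled list

Fix integers $M\ge4$ and $d\ge1$, and put

$$\Lambda=\{0,1\}^3\times\{1,\dots,M\},\qquad \Delta=(4M)^d .$$

The elements of $\Lambda$ are *letters*. A *reading* is a map $\chi=(\chi^x,\chi^b,\chi^z):\Lambda\to\{0,1\}^3$ each of whose components takes the value 0 exactly $4M$ times. The initial reading $\chi_0$ is the projection onto $\{0,1\}^3$.

An *exchange* changes a reading as follows. Choose one of the three groups as the *pivot*, and choose two letters whose pivot bits agree. Interchange the bits of these two letters in one of the other two groups.

**Lemma 2.** *There is a sequence of exchanges $\chi_0\to\chi_1\to\dots\to\chi_\ell$, with $\ell\le6M$, after which one letter reads $010$, one reads $101$, and all others read $000$ or $111$.*

*Proof.* The words $100$ and $010$ agree in the third bit. Interchanging their second bits gives $110$ and $000$. The words $110$ and $011$ agree in the second bit. Interchanging their third bits gives $111$ and $010$. The net effect is

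$$\{100,\,011,\,010\}\ \longrightarrow\ \{000,\,111,\,010\}.$$

By symmetry, two exchanges turn any word of weight one and its complement into $000$ and $111$, provided a different word of weight one is present. That word is restored.

Initially each word occurs $M$ times. With the help of $100$, convert all $M$ pairs $\{001,110\}$ and $M-1$ pairs $\{010,101\}$. With the help of the remaining $010$, convert all $M$ pairs $\{100,011\}$. ∎

Now give every variable a *colour* in $\{0,1\}^d$. Consider a list of terms $c\,x_ib_jz_k$, in which a triple $(i,j,k)$ may be repeated, and let each term carry a *label* $s\in\Lambda^d$. Given readings $\psi_1,\dots,\psi_d$, we call this a *labelled list in state* $(\psi_1,\dots,\psi_d)$ if:

- **(L1)** for every term and every position $p$, the word $\psi_p(s_p)$ consists of the $p$-th bits of the colours of $x_i,b_j,z_k$;
- **(L2)** two terms with a variable in common have different labels.

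For a given variable, exactly $\Delta$ labels are compatible with its colour in the sense of (L1). We call them *admissible*. By (L2), each occurs at most once among the terms containing that variable.

**Lemma 3.** *Consider a labelled list with at most $N$ variables in each group. Suppose all positions in $G\subseteq\{1,\dots,d\}$ have reading $\chi$, and let $\chi'$ arise from $\chi$ by an exchange. Let $0<\theta\le1/2$. Then the sum of the list equals a form of rank at most*

$$(d+1)\,e^{-\theta^2d/2}\,N\Delta$$

*plus the sums of labelled lists $\mathcal L_F$, indexed by the sets $F\subseteq G$ with $|F|<\theta d$. The colours are unchanged. The state of $\mathcal L_F$ is obtained by replacing $\chi$ with $\chi'$ at the positions in $G\setminus F$.*

*Proof.* By symmetry, let the pivot be $z$, and let the $b$-bits of the letters $\xi,\xi'$ be interchanged. Let $\tau$ be the transposition of these letters. Then $\chi^z\tau=\chi^z$ and $\chi'=(\chi^x,\chi^b\tau,\chi^z)$. For $D\subseteq G$, let $\tau_Ds$ be the label obtained by applying $\tau$ at the positions in $D$.

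Fix $k$. For each label $s$ admissible for $z_k$, put $X_s=c\,x_i$ and $B_s=b_j$ if the list has a term $c\,x_ib_jz_k$ with label $s$. Otherwise put $X_s=B_s=0$. The terms containing $z_k$ sum to $z_k\sum_sX_sB_s$.

The maps $\tau_D$ permute the admissible labels. The set $\Omega=\{p\in G:s_p\in\{\xi,\xi'\}\}$ is constant on each orbit. The $2^{|\Omega|}$ labels of the orbit are indexed by the subsets $P=\{p\in G:s_p=\xi\}$ of $\Omega$. Apply (4) to each orbit and each size of $P$, with

$$t=(|\Omega|-\theta d)/2 .$$

If $t<0$, there are no products. Otherwise (3) shows that at most $2^{|\Omega|}e^{-\theta^2d/2}$ sets $J$ have $|J|\le t$. Summing over the at most $d+1$ sizes, over the orbits and over $k$ gives the stated rank bound.

Each remaining nonzero term has the form $a\,X_sB_{s'}z_k$, where $s'=\tau_{P\triangle P'}s$ and $|P\triangle P'|>|\Omega|-\theta d$. Put $F=\Omega\setminus(P\triangle P')$. Then $|F|<\theta d$. Moreover $s'=\tau_{G\setminus F}s$, because $\tau$ fixes the letters at the positions in $G\setminus\Omega$. Place this term in $\mathcal L_F$ with label $s$.

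Its variables $x_i,z_k$ come from the old term labelled $s$, and its variable $b_j$ from the old term labelled $\tau_{G\setminus F}s$. This gives (L1) in the new state.

For (L2), note that a term of $\mathcal L_F$ is determined by $k$ and $s$. Given $s$ and $x_i$, at most one old term with label $s$ contains $x_i$, and it determines $k$. Given $s$ and $b_j$, the same holds for the old label $\tau_{G\setminus F}s$. ∎

### 3.3. Bringing a list to nearly block-diagonal form

We now perform all the exchanges of Lemma 2. Each step multiplies the number of lists, so the parameters are chosen to make the saving at each step outweigh the growth at all earlier steps.

**Lemma 4.** *For $M\ge4$ and $0<\theta\le1/(2M)$ there are $\eta>0$ and $C$, independent of $N$ and $d$, with the following property. The sum of any labelled list in state $(\chi_0,\dots,\chi_0)$, with at most $N$ variables in each group, equals $T'+T''$, where*

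1. *$R(T')\le C\,2^{-\eta d}N\Delta$;*
2. *each $z_k$ occurs in at most $2^{\theta d}\Delta$ terms of $T''$;*
3. *in each term of $T''$, the colours of $x_i$ and $b_j$ differ from that of $z_k$ in at most $d/M$ positions.*

*Proof.* Put $\theta_{\ell+1}=\theta$. For $r=\ell,\dots,1$ choose $0<\theta_r\le1/2$ with $H(\theta_r)\le\theta_{r+1}^2/(4\ell)$. Since $\theta_r\le H(\theta_r)$, the sequence increases with $r$, and

$$\sum_{r'<r}\theta_{r'}\le\sum_{r'<r}H(\theta_{r'})\le\theta_r^2/4\qquad(1\le r\le\ell+1). \tag{5}$$

Each list carries a set $G$ of *active* positions. Initially all positions are active. At step $r$, apply Lemma 3 to every current list, with parameter $\theta_r$ and the exchange $\chi_{r-1}\to\chi_r$. The active set of $\mathcal L_F$ is $G\setminus F$. Thus all active positions have reading $\chi_r$ after step $r$.

By (2) and (5), there are at most $2^{\theta_r^2d/4}$ lists before step $r$. The forms split off at this step therefore have total rank at most $(d+1)e^{-\theta_r^2d/4}N\Delta$. We put them into $T'$.

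At the end there are at most $2^{\theta^2d/4}$ lists. By (5), each has at most $d/(2M)$ inactive positions. Call an active position $p$ *exceptional* for a label $s$ if $\chi_\ell(s_p)\in\{010,101\}$.

Fix a final list and a variable $z_k$. A uniformly random admissible label has independent letters, and each active position is exceptional with probability $1/(4M)$. By (3), at most $e^{-d/(8M^2)}\Delta$ admissible labels have $d/(2M)$ or more exceptional positions. Over all lists and all $k$, the number of terms with such labels is at most

$$2^{\theta^2d/4}e^{-d/(8M^2)}N\Delta\le e^{-d/(16M^2)}N\Delta .$$

We put these terms into $T'$ as well. This gives the first property.

The other terms form $T''$. The bound on the number of lists gives the second property. The three colours of a term agree at every position that is active and not exceptional, which gives the third. ∎

### 3.4. Sharing the corrections among all outputs

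For Theorems 2 and 3 we use a different scheme. A *template* consists of a set $A$ of $n$ colours, sets $S,E\subseteq A\times A$ with $S\ne\emptyset$, and a partition of $S$ into classes. Each class $Q$ comes with an identity with integer coefficients,

$$\sum_{s\in Q}X_sB_s=\sum_{l=1}^{\rho(Q)}U_l(X)V_l(B)+\sum_{s,s'\in Q}a(s,s')X_sB_{s'} . \tag{6}$$

Here $U_l,V_l$ are linear forms. For $s=(\alpha,\beta)$ and $s'=(\alpha',\beta')$ we require $a(s,s')=0$ unless $(\alpha,\beta')\in E$. The quality of a template is measured by

$$\sigma=\frac{|E|}{|S|},\qquad \lambda=\frac1{|S|}\sum_Q\rho(Q).$$

**Lemma 5.** *For every template with $4\le n\le\sqrt{m/N}$,*

$$R(N,m)\le \frac{4m}n+45\ln(4m)\,\big(\sigma N^2+\lambda m\big). \tag{7}$$

*Proof.* Whenever a variable occurs in more than $n/4$ of the remaining terms of some $y_k$, compute the sum of those terms with one multiplication and remove them. This takes at most $4m/n$ multiplications.

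Cut the remaining terms of each $y_k$ into *packets* of at most $\lfloor n^2/4\rfloor$ terms, using as few packets as possible. There are at most $N+8m/n^2\le9m/n^2$ packets in all.

Perform $L=\lceil4(n^2/|S|)\ln(4m)\rceil$ independent rounds. In each round, give all $x_i$ and $b_j$ independent uniform colours from $A$. A term is *served* in a round if its pair of colours lies in $S$ and no other term of its packet has the same pair.

Condition on the two colours of a term. At most $n/2$ other terms of its packet share $x_i$ or $b_j$ with it, and each repeats its pair with probability $1/n$. Each of the at most $n^2/4$ others does so with probability $1/n^2$. Hence the term is served with probability at least $|S|/(4n^2)$. With probability at least $3/4$, every term is served in some round.

In each round, compute all products $x_ib_j$ whose pair of colours lies in $E$. By Markov's inequality, their total number is at most $2LN^2|E|/n^2$ with probability at least $1/2$. Fix colourings for which both events occur.

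Assign each term to the first round in which it is served. For each round, packet and class, substitute $X_s=c_{ijk}x_i$ and $B_s=b_j$ in (6) if an assigned term has the colour pair $s$. Substitute zeros otherwise. The last sum in (6) is then a linear combination of products already computed. The first sums need at most $L(9m/n^2)\lambda|S|$ multiplications altogether. Since $L\le5(n^2/|S|)\ln(4m)$, we obtain (7). ∎

### 3.5. Two templates

The first template balances $\sigma$ against $\lambda$.

**Lemma 6.** *For every $n=2^{15t}$ with integer $t\ge1$, there is a template with $\sigma,\lambda=O(n^{-0.1342})$. Its forms $U_l,V_l$ have coefficients $0,\pm1$, and all $|Q|$, $\rho(Q)$ and $|a(s,s')|$ are at most $n^{2/5}$.*

*Proof.* The colours are the subsets of $\{1,\dots,15t\}$. Put

$$S=\{(\alpha,\beta):|\alpha\setminus\beta|=|\beta\setminus\alpha|=3t\},\qquad E=\{(\alpha,\beta):|\alpha\triangle\beta|\le4t\}.$$

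A class consists of the pairs in $S$ with given $\alpha\cap\beta$ and given $\Omega=\alpha\triangle\beta$. Its members are indexed by the $3t$-element subsets $P=\alpha\setminus\beta$ of $\Omega$. For two members we have $\alpha\triangle\beta'=\Omega\setminus(P\triangle P')$. This set has fewer than $4t$ elements if $|P\setminus P'|>t$. Hence (4) is an identity of the form (6). Since $2^{|\Omega|}=n^{2/5}$, the second assertion follows.

We have $|S|=2^{9t}\binom{15t}{6t}\binom{6t}{3t}$ and $|E|=n\sum_{l\le4t}\binom{15t}l$. By (2),

$$\sigma\le(15t+1)^2\,n^{-(H(2/5)-H(4/15))},\qquad \lambda\le(6t+1)\,n^{-\frac25(1-H(1/6))}.$$

Finally, $H(2/5)>0.97095$, $H(4/15)<0.83665$ and $H(1/6)<0.65003$. Both exponents are therefore below $-0.1343$. ∎

The second template, due to [6], makes $\lambda$ almost as small as $1/n$.

**Lemma 7.** *Let $q\ge2$ and $d\ge2q^4$ be integers, and let $n=q^d$. There is a template with $\sigma\le2e^{-d/(2q^4)}$ and $\lambda\le2\cdot10^d/n$.*

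*Proof.* Let $A=\{0,\dots,q-1\}^d$, and let $\mu$ be the mean of $\|\alpha-\beta\|^2$ over $A\times A$. Put

$$S=\{(\alpha,\beta):\|\alpha-\beta\|^2\le\mu+d/2\},\qquad E=\{(\alpha,\beta):\|\alpha-\beta\|^2\le\mu-d/2\}.$$

By (3), $|E|\le e^{-d/(2q^4)}n^2$ and $|S|\ge n^2/2$.

The number of integer vectors of squared length at most $d$ is at most $\big(e\sum_{v\in\mathbb Z}e^{-v^2}\big)^d<5^d$. So $A$ can be partitioned greedily into at most $5^d$ parts, within each of which distinct points have squared distance greater than $d$.

A class consists of the pairs in $S$ with a given sum $\alpha+\beta$ and with $\alpha$ in a given part. There are at most $(2q)^d5^d=10^dn$ classes. For distinct members of a class we have $\alpha\ne\alpha'$, and the parallelogram law gives

$$\|\alpha-\beta'\|^2=\tfrac12\|\alpha-\beta\|^2+\tfrac12\|\alpha'-\beta'\|^2-\|\alpha-\alpha'\|^2<\mu-d/2 .$$

Thus $(\alpha,\beta')\in E$. The identity $\sum X_sB_s=(\sum X_s)(\sum B_s)-\sum_{s\ne s'}X_sB_{s'}$ has the form (6) with $\rho(Q)=1$. ∎

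## 4. Estimation of computational complexity

In the proofs we may assume that $N$ is large, since bounded $N$ only affects the constants.

### 4.1. Proof of Theorem 1

Let $\mathcal P(\kappa)$ be the statement that, for some $\delta>0$ and $C$, we have $R(N,m)\le CmN^{-\delta}$ whenever $m\ge N^{1+\kappa}$. It holds for $\kappa>1$, because $R(N,m)\le N^2$.

Let $0<\varepsilon\le1$, and fix $M\ge4$ such that $h=H(1/M)\le\varepsilon/4$. For $\varepsilon\le\kappa\le1$ put

$$\nu=\frac{\kappa}{\log(4M)}\le\frac14,\qquad \kappa'=\kappa+\frac{\kappa\nu}2 .$$

We show that $\mathcal P(\kappa')$ implies $\mathcal P(\kappa)$. Since $\kappa'-\kappa\ge\varepsilon^2/(2\log(4M))$, finitely many such implications give $\mathcal P(\varepsilon)$.

Assume $\mathcal P(\kappa')$ with exponent $\delta'$, and put $\theta=\min(1/(2M),\delta'/4)$. It suffices to treat $m=N^{1+\kappa}$, since a larger table splits into at most $3m/N^{1+\kappa}$ tables of at most that size. Take $d=\lceil\nu\log N\rceil$. Then

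$$N^\nu\le2^d\le2N^\nu,\qquad N^\kappa\le\Delta\le4MN^\kappa .$$

*Preparation.* Whenever two variables occur together in more than $(2M)^d/12$ remaining terms, remove those terms at the cost of one multiplication. This costs $O(mN^{-\nu})$ in total.

Next split each variable into as few copies as possible so that each copy occurs in at most $\Delta/12$ terms. Identifying the copies recovers the form, so it suffices to bound the rank after splitting. Each group now has at most $N+24m/\Delta\le25N$ variables. We add unused variables to make exactly $25N$.

*Labelling.* Perform $L=\lceil\log(4m)\rceil$ independent rounds. In each round give every variable a uniform colour in $\{0,1\}^d$ and every term a uniform tag in $\{1,\dots,M\}^d$, all independently. The three colours and the tag of a term make up its label in $\Lambda^d$. Call the term *good* if no other term sharing a variable with it has the same label.

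Two terms sharing exactly one variable have equal labels with probability $1/\Delta$. For two shared variables the probability is $(2M)^{-d}$. By the preparation, a term fails to be good with probability at most $3/12+3/12=1/2$. So, with probability at least $3/4$, every term is good in some round.

By (3), a given colour occurs more than $50N/2^d$ times in a given group with probability at most $\exp(-50N/4^d)\le\exp(-\sqrt N)$. There are only $3L2^d$ such events. We may therefore fix rounds in which none of them occurs and every term is good at least once.

Assign each term to the first round in which it is good. This gives $L$ labelled lists in state $(\chi_0,\dots,\chi_0)$.

*Reduction to smaller tables.* Apply Lemma 4 to each list. The forms $T'$ have total rank $O(LmN^{-\eta\nu})$.

Split each $T''$ into $2^d$ blocks according to the colour of $z_k$. The colours occurring in one block lie in a Hamming ball of radius $d/M$, which has at most $2^{hd}$ elements. Hence a block has at most $N'$ variables in each group and at most $m'$ terms, where

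$$N'=\lceil50N2^{-(1-h)d}\rceil=\Theta\big(N^{1-(1-h)\nu}\big),\qquad m'=50N\Delta\,2^{-(1-\theta)d}=\Theta\big(N^{1+\kappa-\nu+\theta\nu}\big).$$

Since $h\le\kappa/4$ and $\kappa\le1$, we have $(1-h)(1+\kappa')\ge1+\kappa/2$. Therefore

$$\big(1-(1-h)\nu\big)(1+\kappa')\le1+\kappa'-\nu(1+\kappa/2)=1+\kappa-\nu .$$

Thus $m'\ge(N')^{1+\kappa'}$ for large $N$, and $\mathcal P(\kappa')$ applies to every block. As $N'\ge\sqrt N$, the blocks have total rank

$$O\big(L\,2^dm'N^{-\delta'/2}\big)=O\big(LmN^{\theta\nu-\delta'/2}\big)=O\big(LmN^{-\delta'/4}\big).$$

Adding the three contributions gives

$$R(N,m)=O\big(m\log N\,(N^{-\nu}+N^{-\eta\nu}+N^{-\delta'/4})\big).$$

This proves $\mathcal P(\kappa)$. ∎

### 4.2. Proof of Theorem 2

Put $m=N^{3-\varepsilon}$ and $q=\lceil10^{4/\varepsilon}\rceil$. Let $n=q^d$ be the largest power of $q$ not exceeding $\sqrt{m/N}=N^{1-\varepsilon/2}$. Then $10^d\le N^{\varepsilon/4}$, $m/n=O(N^{2-\varepsilon/2})$ and $n\ge\sqrt N/q$. Lemma 7 gives

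$$\lambda m=O\big(N^{2-\varepsilon/4}\big),\qquad \sigma=O\big(N^{-1/(4q^4\ln q)}\big).$$

Both $\varepsilon/4$ and $1/(4q^4\ln q)$ strictly exceed $q^{-5}\ge10^{-25/\varepsilon}$. The theorem follows from (7). ∎

### 4.3. Proof of Theorem 3

Put $m=N^2$, and let $n$ be the largest power of $2^{15}$ not exceeding $N^{5\gamma/2}\le\sqrt N$. By Lemmas 5 and 6, the number of multiplications is

$$O\big(N^2n^{-0.1342}\log N\big)=O\big(N^{2-0.335\gamma}\big).$$

Now we count the linear operations. The terms removed at the start of Lemma 5 need $O(N^2)$ of them. Uses of (6) with no assigned terms are skipped. Consider a use with $g\ge1$ assigned terms. By Lemma 6, $g$, $\rho(Q)$ and all $|a(s,s')|$ are at most $n^{2/5}\le N^\gamma$.

Forming the factors and adding their products takes $O(gN^\gamma)$ operations. There are at most $g^2$ corrections, and multiplication by each integer $a(s,s')$ takes $O(\log N)$ additions by repeated doubling. Each term is assigned once, so the numbers $g$ sum to at most $N^2$. The total is $O(N^{2+\gamma}\log N)$. The only other constants used are the $c_{ijk}$ themselves. ∎

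### 4.4. Limits of the saving

**Corollary 4.** *Fix $1\le\mu\le3$. Over the real numbers, $R(N,N^\mu)=O(N^{\min(\mu,2)-\delta})$ holds for some $\delta>0$ if and only if $1<\mu<3$.*

*Proof.* Theorems 1 and 2 give the saving for $1<\mu<3$. For $\mu=1$, the form $\sum_ix_ib_iz_i$ has rank $N$.

For $\mu=3$ we use the classical dimension count. The forms of rank at most $r$ with $s$ variables in each group are the image of a polynomial map $\mathbb R^{3rs}\to\mathbb R^{s^3}$. Hence some form has rank at least $s^2/3$, and

$$R(N,m)\ge\lfloor m^{1/3}\rfloor^2/3\qquad(m\le N^3). \tag{8}$$

In particular $R(N,N^3)\ge N^2/3$. ∎

By (8), the exponent $1.933$ cannot be lowered below $4/3$.

A corresponding saving in the *total* number of operations is impossible for programs that use $+,-,\times$ and no constants. There are $(2N)^{N^2}$ tables of the form $e_ie_j=\pm e_k$, but only $2^{O(w\log w)}$ such programs with $w\ge N$ operations. Some of these tables therefore need $\Omega(N^2)$ operations.

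## 5. Conclusion

We have shown that a polynomial saving in multiplications requires no symmetry of the multiplication table. It is available for every table with between $N^{1+\varepsilon}$ and $N^{3-\varepsilon}$ terms, and neither endpoint exponent can be included. In particular, every system whose units multiply to signed units has an algorithm with $O(N^{1.933})$ real multiplications. A family of tensors of rank $N^{2-o(1)}$ must have $N^{3-o(1)}$ nonzero entries in every basis.

The saving is paid for in additions, and it appears only in very large dimensions. The exponents $\delta$ in Theorems 1 and 2 are tiny, and we do not improve the count of 26 for hyperbolic octonions. We have not determined the exact growth of $R(N,N^\mu)$ for $1<\mu<3$, nor whether $o(N^3)$ terms already force rank $o(N^2)$.
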